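# On Computing Stability of a Formal Concept from Its Minimal Generators

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Stability of a formal concept is determined by the number of subsets of its extent that generate its intent. We study its exact computation in terms of the number $\mu$ of minimal such subsets. Fix $r\ge2$ and suppose that passing to any lower neighbour of the concept removes at most $r$ objects. Up to factors polynomial in the size of the context, time $\mu^{r+1}$ suffices, whereas under the Strong Exponential Time Hypothesis (SETH) time $\mu^{r-\varepsilon}$ does not. For $r=2$ time $\mu^2$ suffices. Thus the independent sets of a graph can be counted in time quadratic in the number of maximal ones, times a polynomial in the size of the graph, and under SETH the exponent 2 is optimal. Unconditionally, the largest possible number of terms left after cancellation in the inclusion–exclusion formula for stability is $(\pi_r+o(1))\binom{\mu}{r}$, where $\pi_r$ is the Turán density of the complete $r$-uniform hypergraph on $r+1$ vertices.*

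**Keywords:** formal concepts, stability, minimal generators, independent sets, lower bounds.

## 1 Introduction

Suppose that a hypothesis has been obtained as the common description of several examples. Kuznetsov [12] measures its stability by the number of subsamples that yield the same description. He proved that computing this number is #P-complete, and he gave an algorithm that spends polynomial time on each subsample counted. However, these subsamples are just the supersets of the minimal ones, called minimal generators, and the number $\mu$ of minimal generators can be exponentially smaller. It is natural to ask how far the running time can be brought down towards $\mu$.

Later work in Formal Concept Analysis offers an algorithm quadratic in the size of the concept lattice [17], Monte Carlo estimates [1], and bounds computed from lower neighbours [4]. Zhi [20] expressed stability by inclusion–exclusion over the minimal generators. Both this formula and the lattice can have size exponential in $\mu$.

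Similar questions occur in other areas. Provan and Ball [16] studied which network reliability problems can be solved in time polynomial in the number of cuts or paths. Jain and Seshadhri [10] count the cliques of a graph without listing them, by adapting a search for maximal cliques. Goaoc et al. [8] shorten general inclusion–exclusion formulas, with bounds that depend on the size of the Venn diagram. The closest combinatorial result is that of Bayer, Peeva and Sturmfels [2], which gives a formula with $O(\mu^{\lfloor r/2\rfloor})$ terms for a union of $\mu$ orthants in dimension $r$.

Some restriction on the concept is needed even to find the minimal generators. Under the Exponential Time Hypothesis they cannot in general be listed in output-polynomial time [11]. We bound the *rank* of the concept, which is the largest number of objects lost in passing to a lower neighbour. The #P-hard instances of [12] come from graphs and have rank 2. Unions of orthants in dimension $r$ are a special case of rank at most $r$. We know of no earlier counting algorithm polynomial in $\mu$ and the input size, even for arbitrary graphs.

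In this article we prove the following for concepts of rank at most $r$, where $r\ge2$ is fixed. Running times are given up to factors polynomial in the size of the context.

- Under SETH, exact stability cannot be computed in time $\mu^{r-\varepsilon}$, even when the minimal generators are supplied (Theorem 6).
- It can be computed in time $\mu^{r+1}$, and in time $\mu^2$ if $r=2$ (Theorem 8). So the bounds match for $r=2$, and their exponents differ by one for $r\ge3$.
- The largest number of terms that survive cancellation in the inclusion–exclusion formula has order $\mu^r$. The leading constant is given by Turán's hypergraph problem (Theorem 5).

## 2 Main Definitions

### 2.1 Generators and Rank

We use the standard notation of [7]. Let $K=(G,M,I)$ be a finite context with derivation operators $(\cdot)'$, and put $\|K\|=|G|+|M|$. Let $C=(A,B)$ be a concept, that is, $A'=B$ and $B'=A$, and let $n=|A|$. We write $[k]=\{1,\dots,k\}$.

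A *generator* of $C$ is a set $Y\subseteq A$ with $Y'=B$. Let $\gamma_j$ be the number of generators of size $j$, let $\Gamma=\sum_{j=0}^n\gamma_j$, and let $\mu$ be the number of inclusion-minimal generators. For $n\ge3$ and $2\le j\le n-1$, the stability indices of [12] are
$$J_j(C)=\frac{\gamma_j}{\binom nj},\qquad J_\Sigma(C)=\frac{\Gamma-\gamma_0-\gamma_1-1}{2^n-n-2}.$$
Since $\gamma_0$ and $\gamma_1$ are easily found, computing $J_\Sigma$ is equivalent to computing $\Gamma$.

**Definition 1.** Let $\mathcal E(C)$ consist of the inclusion-minimal sets among the sets $A\setminus m'$, $m\in M\setminus B$. The concept $C$ has *rank at most $r$* if every member of $\mathcal E(C)$ has at most $r$ elements.

The members of $\mathcal E(C)$ are the complements in $A$ of the extents of the lower neighbours of $C$. A subset of $A$ is a generator iff it meets all of them.

Conversely, let $\mathcal E$ be any family of nonempty subsets of $A$. The generators of the concept $(A,\emptyset)$ of the context $(A,\mathcal E,\notin)$ are the sets that meet all members of $\mathcal E$. If $\mathcal E$ is the edge set of a graph, then $\Gamma$ is the number of its independent sets and $\mu$ is the number of its maximal independent sets.

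### 2.2 Terms and Their Main Property

Let $\mathcal E$ be a family of subsets of $A$, now possibly containing the empty set. It *describes* the function $f:2^A\to\{0,1\}$ that equals 1 exactly on the sets meeting all members of $\mathcal E$. We call these sets generators of $f$. We say that $f$ has rank at most $r$ if it is described by sets of size at most $r$. The function of a concept $C$ is the one described by $\mathcal E(C)$.

Let $y^U(Y)=1$ if $U\subseteq Y$, and $y^U(Y)=0$ otherwise. Then $y^Uy^V=y^{U\cup V}$. By Möbius inversion, $f$ has a unique expansion
$$f=\sum_{U\subseteq A}c_U\,y^U,\qquad c_U=c_U(f)=\sum_{Y\subseteq U}(-1)^{|U\setminus Y|}f(Y).\tag{1}$$

**Definition 2.** A set $U$ with $c_U\ne0$ is a *term* of $f$, and of any concept whose function is $f$.

We have $f=1-\prod_T(1-y^T)$, where $T$ runs over the minimal generators. Thus (1) is the inclusion–exclusion formula after all cancellations, and every term contains a minimal generator. The expansion determines all stability indices, because
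$$\gamma_j=\sum_{|U|\le j}c_U\binom{n-|U|}{j-|U|}.\tag{2}$$

**Proposition 1.** *Let $\mathcal E$ describe $f$, let $P,R\subseteq A$ be disjoint, and put $\varphi(X)=f(P\cup X)$ for $X\subseteq R$. Then $\varphi$ is described by $\{E\cap R\mid E\in\mathcal E,\ E\cap P=\emptyset\}$. Every minimal generator of $\varphi$ equals $T\cap R$ for some minimal generator $T\subseteq P\cup R$ of $f$. In particular, $\varphi$ has no more minimal generators than $f$.*

**Proof.** The first assertion follows from the definition. Let $X$ be a minimal generator of $\varphi$. Then $P\cup X$ contains a minimal generator $T$ of $f$. Since $T\subseteq P\cup(T\cap R)$, the set $T\cap R$ is a generator of $\varphi$. It lies in $X$, so it equals $X$. ◇

Both of our algorithms rest on the next property.

**Proposition 2.** *Let $f$ have rank at most $r$, where $r\ge1$. Let $U$ be a term of $f$ and let $T\subseteq U$ be any minimal generator. Then $U=T\cup T_2\cup\dots\cup T_r$ for some minimal generators $T_2,\dots,T_r$, not necessarily distinct.*

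**Proof.** We use induction on $r$. Put $R=U\setminus T$. If $R=\emptyset$, take all $T_i$ equal to $T$. Suppose that $R\neq\emptyset$. For $P\subseteq T$ and $X\subseteq R$ put $\varphi_P(X)=f(P\cup X)$. Grouping the summands of $c_U$ in (1) according to $P=Y\cap T$, we get
$$c_U(f)=\sum_{P\subseteq T}(-1)^{|T\setminus P|}\,c_R(\varphi_P).$$
Hence $R$ is a term of $\varphi_P$ for some $P$. Every set in a description of $f$ meets $T$. So, by Proposition 1, $\varphi_P$ has rank at most $r-1$.

If $r=1$, then $\varphi_P$ is constant and has no nonempty term, a contradiction. If $r\ge2$, the induction hypothesis gives $R=X_2\cup\dots\cup X_r$ for some minimal generators $X_i$ of $\varphi_P$. By Proposition 1, $X_i=T_i\cap R$ for minimal generators $T_i\subseteq U$ of $f$. Therefore $U=T\cup T_2\cup\dots\cup T_r$. ◇

**Corollary.** *Let $f$ have rank at most $r$ and have $\mu$ minimal generators. Then each minimal generator is contained in at most $\mu^{r-1}$ terms, and there are at most $\mu^r$ terms in all.*

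## 3 An Example

Let the objects be the cells of a $q\times q$ board, $q\ge2$. Let $\mathcal E$ consist of the pairs of cells that share neither a row nor a column. A set of cells is a generator iff its complement lies in one row or one column. Thus $\mu=2q$. The terms are shown in Table 1.

| complement of the term | number of terms | coefficient |
|---|---|---|
| a row or a column | $2q$ | $1$ |
| a single cell | $q^2$ | $-1$ |
| the empty set | $1$ | $(q-1)^2$ |

Table 1

Hence $\Gamma=2q\cdot2^q-2q^2+(q-1)^2$. For $q=3$ we get $\Gamma=34$ and $J_\Sigma=33/501$.

There are $(\mu/2+1)^2$ terms. A minimal generator specifies only one coordinate of a cell, while a term can specify both. Our lower bounds exploit this difference, and we now extend the example to the form they require.

A family $(Q_g)_{g\in A}$ of subsets of a finite nonempty set $\Omega$ is *$r$-Helly* if every subfamily with empty intersection contains at most $r$ members whose intersection is already empty. Repeated members are allowed, and the intersection of no members is $\Omega$. Let $\mathcal E$ consist of all $E\subseteq A$ with $|E|\le r$ and $\bigcap_{g\in E}Q_g=\emptyset$. We call the concept $(A,\emptyset)$ of $(A,\mathcal E,\notin)$ the *concept of the family*. It has rank at most $r$. The next two facts are standard for Helly families (cf. [3]).

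**Proposition 3.** *For the concept of an $r$-Helly family, $Y$ is a generator iff $\bigcap_{g\notin Y}Q_g\neq\emptyset$. Equivalently, $Y$ contains one of the sets*
$$T_p=\{g\in A\mid p\notin Q_g\},\qquad p\in\Omega.$$

**Proof.** The set $Y$ is a generator iff $A\setminus Y$ contains no member of $\mathcal E$. By the Helly property, this holds iff the sets $Q_g$, $g\notin Y$, have a common point. A point $p$ is common to them iff $T_p\subseteq Y$. ◇

By an *$r$-clique* we mean the family of all $r$-element subsets of an $(r+1)$-element set.

**Proposition 4.** *Let $r\ge2$. A family of sets of size at most $r$ that contains no $r$-clique is $r$-Helly.*

**Proof.** Suppose that $Q_0,\dots,Q_k$ is a minimal subfamily with empty intersection and that $k\ge r$. For each $i$ choose $p_i\in\bigcap_{j\ne i}Q_j$. Since $p_i\notin Q_i$, these points are distinct. Each $Q_j$ contains $k$ of them. Hence $k=r$ and $Q_j=\{p_i\mid i\ne j\}$, so the subfamily is an $r$-clique. ◇

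## 4 Growth of the Number of Terms with the Number of Minimal Generators

Let $s_r(\mu)$ be the largest number of terms of a concept of rank at most $r$ with $\mu$ minimal generators. Let $\mathrm{ex}_r(\mu)$ be the largest size of a family of $r$-element subsets of $[\mu]$ that contains no $r$-clique. The *Turán density* is
$$\pi_r=\lim_{\mu\to\infty}\mathrm{ex}_r(\mu)\Big/\binom\mu r .$$
Complete $r$-partite hypergraphs show that $\pi_r\ge r!/r^r>0$, and Mantel's theorem gives $\pi_2=1/2$.

**Theorem 5.** *For every fixed $r\ge2$, as $\mu\to\infty$,*
$$s_r(\mu)=(\pi_r+o(1))\binom\mu r .$$

**Proof.** (1) *The lower bound.* Let $H$ be a family of $\mathrm{ex}_r(\mu)$ subsets of $\Omega=[\mu]$, each of size $r$, with no $r$-clique. As objects take the members of $H$ and all nonempty subsets of $\Omega$ of size less than $r$. Put $Q_g=g$. This family is $r$-Helly by Proposition 4.

For $p\ne p'$ the object $\{p\}$ lies in $T_{p'}\setminus T_p$. So the sets $T_p$ are pairwise incomparable, and the concept of the family has exactly $\mu$ minimal generators. Its function is
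$$f=\sum_{\emptyset\ne X\subseteq\Omega}(-1)^{|X|+1}y^{U(X)},\qquad U(X)=\bigcup_{p\in X}T_p=\{g\mid X\not\subseteq g\}.$$
Let $e\in H$. We have $U(X)=A\setminus\{e\}$ iff $e$ is the only object containing $X$. This happens exactly for $X=e$, because the nonempty proper subsets of $e$ are objects themselves. Hence $A\setminus\{e\}$ is a term, and $s_r(\mu)\ge\mathrm{ex}_r(\mu)$.

(2) *The upper bound.* Consider a concept of rank at most $r$ whose set $\mathcal T$ of minimal generators has size $\mu$. At most $\mu^{r-1}$ terms are unions of fewer than $r$ members of $\mathcal T$. By Proposition 2, every other term is the union of an $r$-element subset of $\mathcal T$. Choose one such subset for each of these terms, and let $H$ be the family of chosen subsets. We shall show that $H$ contains few $r$-cliques.

For $Z\in\mathcal T$, let $H_Z$ consist of the members of $H$ whose union contains $Z$. Different members of $H$ have different terms as their unions. Therefore $|H_Z|\le\mu^{r-1}$ by the corollary to Proposition 2.

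Let $T_0,\dots,T_r$ span an $r$-clique in $H$, and let $W$ be the set of objects that lie in at least two of the $T_i$. Each $E\in\mathcal E(C)$ has at most $r$ elements and meets all $r+1$ sets $T_i$. So $E$ meets $W$, by the pigeonhole argument of the Berge–Duchet criterion [3]. Thus $W$ contains some $Z\in\mathcal T$. The union of any $r$ of the $T_i$ contains $W$, so the whole clique lies in $H_Z$.

The Loomis–Whitney inequality [14] states that, for a finite set $S$ of $(r+1)$-tuples, $|S|^r$ is at most the product of the sizes of the $r+1$ projections that omit one coordinate. Order $\mathcal T$ linearly and write the cliques of $H_Z$ as increasing tuples. Each projection has size at most $|H_Z|$, so $H_Z$ has at most $|H_Z|^{(r+1)/r}$ cliques. The number of $r$-cliques in $H$ is therefore at most
$$\mu\cdot\mu^{(r-1)(r+1)/r}=\mu^{\,r+1-1/r}.$$

By the supersaturation theorem [6], for every $\delta>0$ there is $\eta>0$ with the following property. For large $\mu$, any family of at least $(\pi_r+\delta)\binom\mu r$ subsets of size $r$ of a $\mu$-element set contains at least $\eta\mu^{r+1}$ $r$-cliques. Hence $|H|\le(\pi_r+o(1))\binom\mu r$. The number of terms is at most $|H|+\mu^{r-1}$, and the theorem follows. ◇

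In particular, $s_2(\mu)=(1/4+o(1))\mu^2$, so the board of Section 3 is asymptotically extremal.

## 5 Algorithmic Complexity in Terms of Minimal Generators

SETH [9] asserts that for every $\delta>0$ there is $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Throughout this section $r$ is fixed, and the degrees of polynomial factors may depend on it.

**Theorem 6.** *Assume SETH, and let $r\ge2$ and $\varepsilon>0$. No algorithm computes $J_\Sigma(C)$ exactly for all concepts of rank at most $r$ in time $\mu^{r-\varepsilon}\|K\|^{O(1)}$. This holds even if the list of minimal generators is supplied with the input.*

**Proof.** We first construct a concept whose terms range over all truth assignments of a formula, while each minimal generator specifies only a $1/r$ fraction of an assignment. We use two familiar devices: splitting the variables into groups, as in [15], and reading several counts from the digits of one number, as in [18].

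**Lemma 7.** *Fix integers $r\ge2$ and $b,w\ge1$. Given a $w$-CNF formula $\Phi$ with $rbk$ variables, one can construct in polynomial time a context and a concept $C$ of rank at most $r$ such that:*

*(a) $C$ has exactly $(r2^b)^k$ minimal generators, and they can be listed in polynomial time per generator;*

*(b) the number of satisfying assignments of $\Phi$ can be found from $J_\Sigma(C)$ in polynomial time.*

**Proof.** (1) *Boxes.* Split the variables into $k$ blocks, and split each block into $r$ groups of $b$ variables. Put $q=2^b$ and $D=[r]\times[q]$. The element $(j,a)$ stands for giving the $j$th group of a block its $a$th truth assignment.

Call a subset of $D$ *consistent* if it has at most one element with each first coordinate. Call it *full* if it is consistent and has $r$ elements. Full sets correspond to truth assignments of a block. Let $\mathcal X$ consist of the nonempty consistent sets and the set $D$. A *box* is a product $X_1\times\dots\times X_k\subseteq\Omega=D^k$ with all $X_i\in\mathcal X$.

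Among any $r+1$ elements of $D$, two have the same first coordinate. So the consistent sets contain no $r$-clique, and they form an $r$-Helly family by Proposition 4. Adding $D$ preserves this property. Boxes have empty intersection iff their factors have empty intersection in some coordinate. Hence every family of boxes is $r$-Helly.

(2) *The concept.* We use the following boxes, in which all unspecified factors equal $D$.

- *Value boxes:* one for each block $i$ and each full set, taken as the $i$th factor.
- *Penalty boxes of the first kind:* one for each block $i$ and each consistent set of size $r-1$, taken as the $i$th factor.
- *Penalty boxes of the second kind:* one for each clause and each falsifying truth assignment of the blocks that contain its variables. The corresponding full sets are the factors in these blocks.

Put $L=(b+1)rk+1$. Let $(Q_g)_{g\in A}$ consist of $L$ copies of each value box and $(k+1)L$ copies of each penalty box, and let $C$ be the concept of this family. A clause gives at most $q^{rw}$ boxes, so $n=|A|$ is polynomial in the size of $\Phi$. There are at most $n^r$ attributes, and they can be found in polynomial time.

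Let $p,p'\in\Omega$ differ in coordinate $i$. Since $q\ge2$, some full set contains $p_i$ but not $p'_i$. So some value box contains $p$ but not $p'$. Thus the sets $T_p$ are pairwise incomparable, and Proposition 3 gives (a).

(3) *A formula for $\Gamma$.* Put $\omega(X)=(-1)^{|X|+1}$ for nonempty consistent $X$, and put $\omega(D)=(1-q)^r$. If $Q$ is $D$ or a consistent set, possibly empty, then
$$\sum_{X\in\mathcal X,\ X\subseteq Q}\omega(X)=\begin{cases}1,&Q\ne\emptyset,\\0,&Q=\emptyset.\end{cases}\tag{3}$$
For consistent $Q$ this is the binomial theorem. For $Q=D$ the nonempty consistent sets contribute $1-(1-q)^r$, and $\omega(D)$ supplies the rest.

For a box $\mathbf X=X_1\times\dots\times X_k$ put $\omega(\mathbf X)=\prod_i\omega(X_i)$. Let $Z\subseteq A$. Apply (3) in each coordinate to the intersection of the factors of the boxes $Q_g$, $g\in Z$, and multiply the results. We obtain
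$$\sum_{\mathbf X:\ \mathbf X\subseteq Q_g\text{ for all }g\in Z}\omega(\mathbf X)=\begin{cases}1,&\bigcap_{g\in Z}Q_g\neq\emptyset,\\0,&\text{otherwise.}\end{cases}$$
By Proposition 3, the right-hand side indicates whether $A\setminus Z$ is a generator.

Let $u(\mathbf X)$ and $v(\mathbf X)$ be the numbers of value boxes and penalty boxes in the list of step (2), before copying, that contain $\mathbf X$. Then $\mathbf X\subseteq Q_g$ for exactly $L(u(\mathbf X)+(k+1)v(\mathbf X))$ objects $g$. Summing over all $Z$ gives
$$\Gamma=\sum_{t\ge0}a_t2^{Lt},\qquad a_t=\sum_{\mathbf X:\ u(\mathbf X)+(k+1)v(\mathbf X)=t}\omega(\mathbf X).\tag{4}$$

(4) *Reading the answer.* A box $\mathbf X$ contributes to $a_k$ iff $v(\mathbf X)=0$ and $u(\mathbf X)=k$. It lies in no penalty box of the first kind iff each of its factors is full or equals $D$. In that case $u(\mathbf X)$ is the number of full factors. So a contributing box has only full factors and represents a truth assignment of all variables. Such a box lies in no penalty box of the second kind iff the assignment satisfies $\Phi$. Hence $(-1)^{(r+1)k}a_k$ is the number of satisfying assignments.

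For every $t$ we have
$$|a_t|\le\big((q+1)^r-1+(q-1)^r\big)^k<(2q)^{rk}=2^{L-1}.$$
Thus $a_0$ is the residue of $\Gamma$ modulo $2^L$ of least absolute value. Subtracting it, dividing by $2^L$ and repeating, we find $a_1,\dots,a_k$. This proves (b). ◇

We return to Theorem 6. Suppose that an algorithm with the stated running time exists. We may assume that $\varepsilon\le1$. Fix an integer $b\ge2r\log_2r/\varepsilon$. Given a $w$-CNF formula, add fewer than $rb$ unused variables so that the number of variables is $\nu=rbk$, and apply Lemma 7. Then
$$\log_2\mu^{r-\varepsilon}=\nu\Big(1+\frac{\log_2r}{b}\Big)\Big(1-\frac\varepsilon r\Big)\le\nu\Big(1-\frac{\varepsilon}{2r}\Big).$$
The minimal generators can be listed within the same time bound, since $r-\varepsilon\ge1$. So for every $w$ satisfiability is decided in time $2^{(1-\varepsilon/(2r))\nu}\nu^{O(1)}$. The saving $\varepsilon/(2r)$ does not depend on $w$, which contradicts SETH. ◇

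We now describe an algorithm that comes close to this bound. If $T$ is a minimal generator, then $y^Tf=y^T$. Comparing the coefficients of $y^U$ for $U\supseteq T$ gives
$$c_U=\delta_{U,T}-\sum_{V\subsetneq U,\ V\cup T=U}c_V,\tag{5}$$
where $\delta_{U,T}$ is the Kronecker symbol. This is a form of Weisner's identity [19]. The algorithm accumulates the right-hand sides in a table $d$, whose absent entries count as zero.

**Algorithm** `Term Expansion`

**Input:** the set $\mathcal T$ of minimal generators of $f$.

**Output:** all terms of $f$ with their coefficients.

**Initialization:** $d(T,T):=1$ for all $T\in\mathcal T$.

```
1. for j := 0 to n do
2.    for each set U of size j for which some entry d(U,T) is present do
3.       c := the value of any one such entry
4.       if c ≠ 0 then
5.          output (U,c)
6.          for each minimal generator T not contained in U do
7.             d(U ∪ T, T) := d(U ∪ T, T) − c
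```

**Theorem 8.** *Fix $r\ge2$. Given a context $K$ and a concept $C$ of rank at most $r$, the index $J_\Sigma(C)$ and all indices $J_j(C)$ can be computed in time $\mu^{r+1}\|K\|^{O(1)}$. For $r=2$ they can be computed in time $\mu^2\|K\|^{O(1)}$. The minimal generators need not be supplied.*

**Proof.** By (2) it suffices to find the expansion (1). Identify $A$ with $[n]$. For $0\le i\le n$ and $X\subseteq[i]$ put
$$f_i(X)=f(X\cup\{i+1,\dots,n\}).$$
By Proposition 1, $f_i$ is described by the members of $\mathcal E$ contained in $[i]$, and it has at most $\mu$ minimal generators.

To list the minimal generators we use the known scheme of adding one element at a time [13], [5]. We include the proof because we need the exponent.

**Lemma 9.** *Fix $r\ge1$. Let $f$ be given by a family $\mathcal E$ of subsets of $[n]$ of size at most $r$, and let $f$ have at most $\mu$ minimal generators, $\mu\ge1$. Then they can be listed in time $\mu^r(n+|\mathcal E|)^{O(1)}$.*

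**Proof.** If $\emptyset\in\mathcal E$, there are no generators. Suppose that $\emptyset\notin\mathcal E$. For $r=1$ the only minimal generator is $\bigcup\mathcal E$. For $r\ge2$ we list the minimal generators of $f_0,\dots,f_n$ in turn, starting with the empty set for $f_0$.

For each minimal generator $T$ of $f_{i-1}$, consider the function $\varphi(X)=f_i(T\cup X)$ on subsets of $[i-1]\setminus T$. A member of $\mathcal E$ that lies in $[i]$ and misses $T$ must contain $i$. So by Proposition 1, $\varphi$ has rank at most $r-1$ and at most $\mu$ minimal generators $X$. List them recursively, and form the candidates $T\cup\{i\}$ and $T\cup X$. All candidates are generators of $f_i$.

Every minimal generator $S$ of $f_i$ contains some such $T$. If $i\in S$, then $S$ contains $T\cup\{i\}$. Otherwise $\varphi(S\setminus T)=1$, and $S$ contains some $T\cup X$. By minimality, $S$ is itself a candidate. It remains to discard repeated and nonminimal candidates, which takes polynomial time per candidate.

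The running times thus satisfy $t_r\le n\mu\big(t_{r-1}+\mu(n+|\mathcal E|)^{O(1)}\big)$, and the lemma follows. ◇

(1) *Arbitrary $r$.* List the minimal generators by Lemma 9 and run `Term Expansion`. Suppose that exactly the terms of size less than $j$ have been output, with their correct coefficients. By (5), we then have $d(U,T)=c_U$ for every set $U$ of size $j$ and every minimal generator $T\subseteq U$. All entries present in the table satisfy $T\subseteq U$. Every term contains a minimal generator, so each term of size $j$ has a nonzero entry. Hence round $j$ is correct, and by induction so is the algorithm.

There are at most $\mu^r$ terms, and each causes at most $\mu$ updates. All numbers have $O(n)$ bits. If the table is stored as a binary trie, each operation takes time polynomial in $n$. This gives the first bound.

(2) *Rank 2.* Here we compute the expansions of $f_0=1,f_1,\dots,f_n=f$ directly. If $\{i\}\in\mathcal E$, then $f_i=y^{\{i\}}f_{i-1}$. Otherwise
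$$f_i=\big(y^{\{i\}}+y^{N_i}-y^{N_i\cup\{i\}}\big)f_{i-1},\qquad N_i=\{j<i\mid\{j,i\}\in\mathcal E\},$$
because a generator must contain $i$ or all of $N_i$. After each multiplication we collect equal monomials and delete those with coefficient zero. By the corollary to Proposition 2, each $f_i$ has at most $\mu^2$ terms. So at most $3n\mu^2$ monomials are processed in all. ◇

**Corollary.** *In a graph with $n$ vertices and $\mu$ maximal independent sets, the independent sets of every size can be counted in time $\mu^2n^{O(1)}$. Under SETH, their total number cannot be computed for all graphs in time $\mu^{2-\varepsilon}n^{O(1)}$ for any $\varepsilon>0$. The same holds for cliques and maximal cliques.*

**Proof.** The upper bound is the second case of Theorem 8. Boxes are nonempty, so for $r=2$ all attributes constructed in Lemma 7 are pairs of objects and form a graph. The proof of Theorem 6 then gives the lower bound. For cliques, pass to the complementary graph. ◇

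## 6 Conclusion

For concepts of fixed rank, the number of all generators in the running time of [12] can be replaced by a power of the number of minimal generators. Under SETH the exponent cannot be smaller than the rank. For rank 2, which covers the #P-hard instances of [12], the exponent 2 is attained.

For every fixed rank $r\ge2$, the largest number of terms in the reduced inclusion–exclusion formula has order $\mu^r$, and finding its leading constant is equivalent to finding the Turán density $\pi_r$. For $r\ge3$ we have not determined the optimal exponent of the running time: under SETH it lies between $r$ and $r+1$. An algorithm that produces the expansion (1) in polynomial time per term would close this gap.
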